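# A Short Proof of the Optimality-Gap Bound for the Variational Quantum Eigensolver with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational quantum eigensolver with constraints (VQEC) replaces a linear program (LP) over the probability simplex by a problem over circuit parameters. The main theorem of Le and Kekatos bounds the resulting change in the optimal dual value, provided the circuit approximates every probability mass function (PMF). Earlier proofs of such bounds pass through a perturbed primal problem and rely on its strong duality. This work derives both sides of the bound, with the same constants, from one chain of elementary inequalities. The chain involves no duality theorem, no sensitivity analysis, and no solution of the LP. One more line gives the accompanying bound on the multipliers. The proof asks the circuit to approximate only the corners of the simplex, and this weaker assumption is shown to be necessary as well.

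## I. Introduction

Variational quantum algorithms encode an exponentially long decision vector in the state of a variational quantum circuit (VQC). The best-known example, the variational quantum eigensolver [1], minimizes a single observable. Reference [2] incorporates constraints through dual decomposition, while the VQEC method of Le and Kekatos [3] does so through primal-dual updates. Both target the optimal dual value of the parameterized problem. For diagonal observables, the main theorem of [3], numbered Theorem 2 there, bounds the distance between that value and the value of the underlying LP.

Bounds of this type originate in the work of Eisen *et al.* on wireless resource allocation [4]. They have been carried over to reinforcement learning [5], statistical learning [6–8], and learning under pointwise constraints [9]. Reference [10] obtains equality of dual values for universal hypothesis classes.

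Two routes to such bounds are known. The *dual route*, taken in [3, App. C] and [6, App. A], bounds the parameterized Lagrangian by that of a problem with tightened constraints. It moves to the tightened primal problem by strong duality, and returns to the original problem by a sensitivity or saddle-point inequality. The *primal route*, taken in [7], approximates a minimizer of the tightened problem and checks that the approximation is feasible. It then combines weak duality with strong duality and sensitivity of the tightened problem.

Neither visit to a primal problem is needed. The bound compares two dual values, and the multiplier appearing in it maximizes an explicit function of the dual variables. Moreover, the dual function of an LP over the simplex is just the smallest entry of a vector.

Several ingredients below are inherited. The comparison of dual functions, with the error term absorbed into a perturbed problem, comes from [4, 5]; see also [8]. The bound on multipliers through a strictly feasible point is a textbook device [11, Ex. 5.3.1], used in [3] too. That a Lagrangian dual with linear data depends only on the convex hull of its domain is classical [12], and reference [2] notes that basis states suffice to minimize a diagonal observable. The earlier proofs were already elementary. The gain here lies in the steps and hypotheses that are removed.

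### A. Contributions

*c1)* Section II states Theorem 2 of [3] with unchanged conclusions and weaker assumptions. Appendix A proves it in two displays.

*c2)* Section III compares this proof with the earlier routes and shows that its assumption on the VQC cannot be weakened. It also records two by-products: dimension-free constants and a zero gap for the two-local VQC. The proof in Appendix A does not depend on Section III.

Regarding *notation*, vectors and matrices are in boldface, and inequalities between vectors are entrywise. The canonical vectors of $\mathbb R^N$ are $\mathbf e_0,\dots,\mathbf e_{N-1}$, and $\mathbf 1$ is the all-ones vector.

## II. Performance Analysis

Let $\mathcal P$ be the probability simplex in $\mathbb R^N$. Given $\mathbf f_0\in\mathbb R^N$ and $\mathbf F=[\mathbf f_1\cdots\mathbf f_M]\in\mathbb R^{N\times M}$, consider the LP

$$
P^*:=\min\{\mathbf f_0^\top\mathbf p:\ \mathbf p\in\mathcal P,\ \mathbf F^\top\mathbf p\le\mathbf 0\}. \tag{1}
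$$

Its dual function and optimal dual value are

$$
D(\boldsymbol\lambda):=\min_{\mathbf p\in\mathcal P}\,(\mathbf f_0+\mathbf F\boldsymbol\lambda)^\top\mathbf p,
\qquad D^*:=\sup_{\boldsymbol\lambda\ge\mathbf 0}D(\boldsymbol\lambda). \tag{2}
$$

An average is never below the smallest number being averaged, so $D(\boldsymbol\lambda)$ equals the smallest entry of $\mathbf f_0+\mathbf F\boldsymbol\lambda$.

Measuring an $n$-qubit VQC with parameters $\boldsymbol\theta$ in the computational basis produces a PMF $\mathbf p(\boldsymbol\theta)\in\mathcal P$, where $N=2^n$. Substituting $\mathbf p(\boldsymbol\theta)$ for $\mathbf p$ in (1) gives the variational problem, for which

$$
D_\theta(\boldsymbol\lambda):=\inf_{\boldsymbol\theta}\,(\mathbf f_0+\mathbf F\boldsymbol\lambda)^\top\mathbf p(\boldsymbol\theta),
\qquad D_\theta^*:=\sup_{\boldsymbol\lambda\ge\mathbf 0}D_\theta(\boldsymbol\lambda). \tag{3}
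$$

Fix an accuracy $\epsilon\ge0$ and set $L:=\max_{m=1:M}\|\mathbf f_m\|_1$. The first assumption concerns the circuit, and the second concerns the LP.

**Assumption 1.** *For every $k$, some $\boldsymbol\theta_k$ satisfies $\|\mathbf p(\boldsymbol\theta_k)-\mathbf e_k\|_\infty\le\epsilon$.*

**Assumption 2.** *Some $\hat{\mathbf p}\in\mathcal P$ and $s_0>0$ satisfy $\mathbf F^\top\hat{\mathbf p}\le-(\epsilon L+s_0)\mathbf 1$.*

Assumption 2 is strict feasibility of the *perturbed LP*, obtained from (1) by tightening its constraints to $\mathbf F^\top\mathbf p\le-\epsilon L\mathbf 1$. The tightening adds $\epsilon L\mathbf 1^\top\boldsymbol\lambda$ to the Lagrangian, so the perturbed LP has the dual function

$$
\tilde D(\boldsymbol\lambda)=D(\boldsymbol\lambda)+\epsilon L\|\boldsymbol\lambda\|_1,\qquad\boldsymbol\lambda\ge\mathbf 0. \tag{4}
$$

Its vectors of optimal Lagrange multipliers are the maximizers of (4).

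**Theorem 1** (cf. [3, Thm. 2]). *Under Assumptions 1 and 2, the perturbed LP has a vector of optimal Lagrange multipliers, and every such vector $\tilde{\boldsymbol\lambda}$ satisfies*

$$
D^*\le D_\theta^*\le D^*+\epsilon\|\mathbf f_0\|_1+\epsilon L\|\tilde{\boldsymbol\lambda}\|_1 \tag{5}
$$

*and*

$$
\|\tilde{\boldsymbol\lambda}\|_1\le\frac{\mathbf f_0^\top\hat{\mathbf p}-P^*}{s_0}. \tag{6}
$$

The proof is in Appendix A. Inequalities (5) and (6) are exactly the conclusions of [3, Thm. 2], and Assumption 2 is Assumption 4 of [3]. Assumption 1 asks of the $N$ corners what Assumption 3 of [3] asks of every point of $\mathcal P$. The remaining hypothesis in [3], strict feasibility of the variational problem, is dropped. Hence Theorem 1 contains the original theorem in full.

**Remark 1.** The proof of (5) cites no outside result. The proof of (6) naturally yields $D^*$ in place of $P^*$, and the identity $P^*=D^*$ serves only to match the original wording. This identity, which is part of the setup in [3], is the LP duality theorem: if an LP has an optimal solution, then so does its dual, and the two values agree [13, Thm. 4.4]. It applies because (1) has a nonempty compact feasible set, and its LP dual $\max\{t: t\mathbf 1\le\mathbf f_0+\mathbf F\boldsymbol\lambda,\ \boldsymbol\lambda\ge\mathbf 0\}$ has value $D^*$.

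## III. Discussion

### A. Comparison with Earlier Proofs

Table I lists what each argument uses to reach a bound of the form (5).

*Table I. Ingredients of the three arguments.*

| Ingredient | Dual route [3, 6] | Primal route [7] | Appendix A |
|---|---|---|---|
| Point being approximated | arbitrary | minimizer of the perturbed problem | a corner |
| Strong duality | yes | yes | no |
| Sensitivity or saddle-point inequality | yes | yes | no |
| Construction of a feasible $\boldsymbol\theta$ | no | yes | no |

The step that replaces strong duality and sensitivity analysis is $D(\tilde{\boldsymbol\lambda})\le D^*$, which holds by the definition of $D^*$. The lower bound in (5) needs no separate argument, as it is the first link of the same chain.

### B. The Role of the Corners

Every PMF satisfies $\|\mathbf p-\mathbf e_k\|_\infty=1-p_k$, because its other entries are non-negative and sum to $1-p_k$. Assumption 1 therefore says that the VQC can be tuned to output any prescribed bit string with probability at least $1-\epsilon$. The next lemma, proved in Appendix B, shows that no weaker property of the VQC would suffice.

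**Lemma 1.** *Let $0\le\epsilon<1$, and suppose the set of PMFs produced by the VQC is closed. If (5) holds for all $(\mathbf f_0,\mathbf F)$ satisfying Assumption 2, then Assumption 1 holds.*

Working at the corners has two further consequences.

**Remark 2.** Define the seminorm $\operatorname{osc}(\mathbf c):=\max_jc_j-\min_jc_j$, which never exceeds $\|\mathbf c\|_1$. Since $\mathbf p(\boldsymbol\theta_k)$ puts mass at most $\epsilon$ outside index $k$, we have $\mathbf c^\top\mathbf p(\boldsymbol\theta_k)\le c_k+\epsilon\operatorname{osc}(\mathbf c)$. Appendix A thus applies verbatim with every $\|\mathbf f_m\|_1$ replaced by $\operatorname{osc}(\mathbf f_m)$, including in $L$ and hence in the perturbed LP. For observables with entries $\pm1$, these constants drop from $2^n$ to at most $2$.

**Remark 3.** The two-local VQC of [3] alternates layers of $R_Y$ rotations with controlled-$Z$ gates, and it reaches every corner [3, Lemma 1]. To see this directly, give qubit $i$ the angle $\pi b_i$ in the first layer, where $\mathbf b$ is the desired bit string, and set all other angles to zero. The first layer prepares $|\mathbf b\rangle$, and the controlled-$Z$ gates change at most its sign. Assumption 1 then holds with $\epsilon=0$. The first two lines of (A1) give $D_\theta(\boldsymbol\lambda)=D(\boldsymbol\lambda)$ for all $\boldsymbol\lambda\ge\mathbf 0$, so $D_\theta^*=D^*$ at every depth.

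Like the original theorem, these statements concern dual values, and they do not promise a feasible $\boldsymbol\theta$. For instance, take two qubits with $\mathbf f_1=\frac13\mathbf 1-\mathbf e_0$ and $\mathbf f_2=\frac13\mathbf 1-\mathbf e_3$, which impose $p_0,p_3\ge\frac13$. Assumption 2 holds with $\epsilon=0$, $\hat{\mathbf p}=\frac12(\mathbf e_0+\mathbf e_3)$, and $s_0=\frac16$. A single two-local layer outputs independent bits, say with means $a$ and $b$, so

$$
p_0p_3=a(1-a)\,b(1-b)\le\tfrac1{16}<\tfrac19 .
$$

No $\boldsymbol\theta$ is feasible, yet Theorem 1 applies. The primal route therefore cannot prove Theorem 1 as stated here. On the other hand, when all PMFs can be approximated, that route also bounds the variational primal value.

## IV. Conclusions

The optimality-gap bound for VQEC follows from approximating one corner of the simplex for each multiplier vector, and then invoking the definition of $\tilde{\boldsymbol\lambda}$. The argument retains the constants of [3] and identifies the property of the VQC that the bound depends on, namely its ability to output each bit string with high probability.

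## Appendix A: Proof of Theorem 1

Let $\tilde{\boldsymbol\lambda}$ maximize (4). Given any $\boldsymbol\lambda\ge\mathbf 0$, put $\mathbf c:=\mathbf f_0+\mathbf F\boldsymbol\lambda$, and let $c_k=D(\boldsymbol\lambda)$ be its smallest entry. Then

$$
\begin{aligned}
D(\boldsymbol\lambda)\le D_\theta(\boldsymbol\lambda)
&\le\mathbf c^\top\mathbf p(\boldsymbol\theta_k)
&&\text{by (2) and (3)}\\
&\le c_k+\epsilon\|\mathbf c\|_1
&&\text{by Assumption 1}\\
&\le\epsilon\|\mathbf f_0\|_1+\tilde D(\boldsymbol\lambda)
&&\text{as }\|\mathbf c\|_1\le\|\mathbf f_0\|_1+L\|\boldsymbol\lambda\|_1\\
&\le\epsilon\|\mathbf f_0\|_1+\tilde D(\tilde{\boldsymbol\lambda})
&&\text{as }\tilde{\boldsymbol\lambda}\text{ maximizes }\tilde D\\
&\le\epsilon\|\mathbf f_0\|_1+D^*+\epsilon L\|\tilde{\boldsymbol\lambda}\|_1
&&\text{as }D(\tilde{\boldsymbol\lambda})\le D^*.
\end{aligned}\tag{A1}
$$

Taking the supremum over $\boldsymbol\lambda$ gives both sides of (5).

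For (6), use $D\le\tilde D$, then $\mathbf p=\hat{\mathbf p}$ in (2), and then Assumption 2:

$$
P^*=D^*\le\tilde D(\tilde{\boldsymbol\lambda})
\le(\mathbf f_0+\mathbf F\tilde{\boldsymbol\lambda})^\top\hat{\mathbf p}+\epsilon L\|\tilde{\boldsymbol\lambda}\|_1
\le\mathbf f_0^\top\hat{\mathbf p}-s_0\|\tilde{\boldsymbol\lambda}\|_1. \tag{A2}
$$

The last two inequalities hold with any $\boldsymbol\lambda\ge\mathbf 0$ in place of $\tilde{\boldsymbol\lambda}$. Thus the continuous function $\tilde D$ tends to $-\infty$ as $\|\boldsymbol\lambda\|_1\to\infty$, and a maximizer does exist. ∎

## Appendix B: Proof of Lemma 1

Fix $k$, and choose $M=1$ and $\mathbf f_0=\mathbf f_1=-\mathbf e_k$. Then $L=1$, and Assumption 2 holds with $\hat{\mathbf p}=\mathbf e_k$ and $s_0=1-\epsilon$. For $\lambda\ge0$,

$$
D(\lambda)=-1-\lambda,\qquad \tilde D(\lambda)=-1-(1-\epsilon)\lambda,
$$

so $D^*=-1$ and $\tilde\lambda=0$. Inequality (5) now gives

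$$
-\sup_{\boldsymbol\theta}p_k(\boldsymbol\theta)=D_\theta(0)\le D_\theta^*\le-1+\epsilon .
$$

The PMFs produced by the VQC form a compact set, so some $\boldsymbol\theta_k$ attains the supremum. It satisfies $\|\mathbf p(\boldsymbol\theta_k)-\mathbf e_k\|_\infty=1-p_k(\boldsymbol\theta_k)\le\epsilon$. ∎
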